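# The cost of not knowing the input distribution in active level set estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In level set estimation (LSE) under input uncertainty, an experimenter aims at an input using one of $k$ priced options, and the function is evaluated at a randomly perturbed input. We ask how much more budget is needed when the distributions of the input errors are unknown. We assume that each error is observed and that its distribution depends on the option but not on the aim. The benchmark is the Bayes-optimal adaptive policy that knows these distributions.

Suppose the benchmark can afford at most $T$ evaluations, there are $n$ candidate points, and the errors come from a class of size $e^p$, where $p=\infty$ is allowed. To match the benchmark's misclassification rate within a small constant, the budget must in the worst case be multiplied by
$$k\min\{p,\;T\log n\}.$$
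This is tight up to the cube of its logarithm, provided that $p$, $\log n$ and the number of affordable evaluations with the dearest option exceed a constant times that logarithm. In particular, with one option and no assumption on the error distribution, about $T^2\log n$ evaluations are necessary and sufficient to replace $T$ informed ones.

The upper bound holds for every prior and noise level, and uses exhaustive dynamic programming. The lower bound uses polynomially small output noise. It holds for additive errors on the line with a constructed kernel, and for the Gaussian kernel in high dimension with non-additive errors. Small noise is essential: for Gaussian process priors with signal-to-noise ratio at most $\kappa$, a polynomial-time method achieves the factor $O(k(1+\kappa)\log n)$.

## 1 Introduction

Level set estimation is the task of deciding, from few evaluations, where an expensive function exceeds a threshold. In applications the evaluation point often cannot be set exactly. A beam misses its target, or a mutation produces an unintended protein. Inatsu et al. (2020) modeled this with several evaluation options, each having its own cost and its own distribution of the realized input. The realized input is observed afterwards.

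These distributions are rarely known. Inatsu et al. showed that random exploration still ensures termination in that case. In their experiments, fitting a parametric error model worked about as well as knowing the truth. They did not compare the cost of any method with the optimal cost. This leaves a basic question: *how much budget is it worth to know the input distributions?*

We answer this question in the worst case. An answer is not evident even when all errors are observed. An unrestricted distribution cannot be estimated in total variation from any finite sample, and an optimal policy may depend on very fine features of it. Nevertheless, a budget quadratic in the number of evaluations always suffices, whatever the dimension or regularity of the errors. This is optimal up to logarithmic factors, even for Gaussian process (GP) priors.

**Related works.** GP-based LSE with exact inputs was studied by Bryan et al. (2006), Gotovos et al. (2013), Bogunovic et al. (2016), Zanette et al. (2018), Mason et al. (2022) and Inatsu et al. (2024). The termination bounds of Inatsu et al. (2020) for uncertain inputs grow at least linearly in the number of candidate points.

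In best-arm identification, Reddy et al. (2023) and Poiani et al. (2023) study actions that produce a random arm. As the error probability tends to zero on a fixed instance, ignorance of the arm distributions does not change the leading cost. Abouei et al. (2026) treat a variant in the same limit. Our results concern finite budgets, where the answer is different. For decision processes driven by observed exogenous noise, Wan et al. (2024) obtain tight regret bounds that grow with an effective dimension of the noise. Our upper bound has no such dependence.

Several tools are borrowed. The upper bound combines stagewise sample averages (Kearns et al., 2002; Shapiro, 2006), entropy-regularized planning (Grill et al., 2019), and a change-of-measure bound on selection bias (Catoni, 2007; Russo and Zou, 2016). The lower bound uses independence of the values of a random polynomial (Shamir, 1979), random labels that force an order of operations (Mahmoody et al., 2013), and a heavy-child argument (Sleator and Tarjan, 1983). The efficient method runs exponential weights (Freund and Schapire, 1997) inside a greedy procedure, as in Streeter and Golovin (2008). Its factor $1+\kappa$ also appears in the analysis of greedy variance reduction by Mussmann (2026).

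**Illustration of the difficulty.** Suppose a policy makes $T$ decisions and then waits for an error of probability $1/T$, whose usefulness depends on all those decisions. Learning the right decisions takes about $T$ such rare errors, and hence $T^2$ evaluations.

This does not yet give a lower bound for LSE. Data are never lost and their order is irrelevant, so a learner could wait for the rare error first and decide afterwards. Under a Gaussian prior it can also cancel a wrong decision by taking differences of observations. Our construction forces the order of the evaluations, and arranges that each cancellation doubles the remaining work.

**Contributions.**

- We give a method that competes with every adaptive policy, for every prior and every error distribution. Its extra cost is governed by a Kullback–Leibler divergence between policies (Theorem 1).
- We prove a matching lower bound for GP priors with polynomially small output noise (Theorem 2). This determines the worst-case price of unknown input distributions up to logarithmic factors (Theorem 3).
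- We give a polynomial-time method for GP priors whose price, at fixed accuracy and bounded signal-to-noise ratio, is logarithmic in the number of candidate points (Theorem 4).

## 2 Preliminaries

Let $f:D\to\mathbb R$ be a random function with a known prior. Let $\Omega\subset D$ be finite and let $H=\{x\in\Omega: f(x)>h\}$. There are $k$ options with costs $0<c_1\le\dots\le c_k$. An *action* is a pair $a=(x,i)\in\Omega\times[k]$. It costs $c_i$ and returns
$$Z\sim Q_i,\qquad S=\Psi_i(x,Z),\qquad y=f(S)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\quad\sigma>0 .$$
The errors $Z$ and the noises $\varepsilon$ are independent of each other and of $f$. The maps $\Psi_i$ are known, while $Q=(Q_1,\dots,Q_k)$ is only known to belong to a class $\mathcal Q$. All spaces are standard Borel and all maps are measurable.

The error $Z$ is observed. This is automatic when $\Psi_i(x,\cdot)$ is injective, as for additive errors $\Psi_i(x,z)=x+z$. Sharing $Q_i$ across aims is a nonparametric counterpart of the shared unknown parameter in Section 4.2 of Inatsu et al. (2020).

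A *history* $\mathcal H$ is a finite sequence of triples $(a,z,y)$. The posterior of $f$ given $\mathcal H$ depends neither on $Q$ nor on how the actions were selected. A *policy with budget* $B$ chooses, possibly at random, either to stop or to take an action that keeps the total cost at most $B$. Throughout, $B\ge c_k$ and
$$T=\lfloor B/c_1\rfloor .$$

### 2.1 Gaussian process

When $f\sim\mathcal{GP}(0,\mathsf k)$, we write $\mu_t$, $\mathsf k_t$ and $\sigma_t^2(s)=\mathsf k_t(s,s)$ for the posterior mean, covariance and variance after $t$ evaluations. The covariance is a function of the realized inputs $s_1,\dots,s_t$ alone:
$$\mathsf k_t(s,s')=\mathsf k_{t-1}(s,s')-\frac{\mathsf k_{t-1}(s,s_t)\,\mathsf k_{t-1}(s_t,s')}{\sigma_{t-1}^2(s_t)+\sigma^2}.$$

### 2.2 Risk and price

On stopping, a policy reports the set $\widehat H$ of points whose posterior probability of lying in $H$ exceeds $1/2$. Its risk is
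$$R_Q(\pi)=\mathbb E_{Q,\pi}\,|H\triangle\widehat H|/|\Omega| .$$
Let $R^*_Q(B)$ be the minimum risk over policies with budget $B$. By backward induction, it is attained by a deterministic policy $\pi_Q$, which depends on $Q$.

**Definition 1.** The *price* of a problem at accuracy $\eta$ is the infimum of the $\lambda$ for which a single policy $\pi$ with budget $\lambda B$ satisfies
$$R_Q(\pi)\le R_Q^*(B)+\eta\qquad\text{for all }Q\in\mathcal Q .$$
For given costs and budget, $\mathsf P_\eta(n,p)$ is the supremum of the price over problems with a GP prior, $|\Omega|\le n$ and $\log|\mathcal Q|\le p$. The value $p=\infty$ imposes no restriction on $\mathcal Q$.

## 3 Proposed method

The method takes an integer $m\ge4$, a *reference policy* $\pi_0$ with budget $B$, and a payoff $G(\mathcal H)\in[0,1]$ for stopping at $\mathcal H$. For LSE, $G$ is the posterior expected fraction of correctly classified points. Another choice is the indicator that the credible intervals have classified every point, which is the stopping criterion of Inatsu et al. (2020).

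### 3.1 Calibration

For every option $i$ and every $j\le\lfloor B/c_i\rfloor$, make $m$ evaluations with option $i$ at an arbitrary aim. Store their errors as a batch $\mathcal B_{ij}$ and ignore their outputs.

Let $n_i(\mathcal H)$ be the number of uses of option $i$ in $\mathcal H$. To an affordable action $a=(x,i)$ we assign the batch $\mathcal B(\mathcal H,a)=\mathcal B_{i,\,n_i(\mathcal H)+1}$.

### 3.2 Acquisition function

For histories of cost at most $B$, define by backward recursion
$$
\begin{aligned}
W(\mathcal H,a,z)&=\mathbb E_y\,V\big(\mathcal H\oplus(a,z,y)\big),\\
q(\mathcal H,a)&=\frac1m\sum_{z\in\mathcal B(\mathcal H,a)}W(\mathcal H,a,z),\qquad q(\mathcal H,\mathrm{stop})=G(\mathcal H),\\
V(\mathcal H)&=\frac1m\log\sum_a\pi_0(a\mid\mathcal H)\,e^{m\,q(\mathcal H,a)} .
\end{aligned}
$$
Here $\oplus$ appends an evaluation, and $y$ follows the posterior predictive distribution at $\Psi_i(x,z)$. The last sum runs over the affordable actions and "stop". All three functions take values in $[0,1]$. Put
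$$\hat\pi(a\mid\mathcal H)=\pi_0(a\mid\mathcal H)\,e^{m(q(\mathcal H,a)-V(\mathcal H))}.\tag{1}$$

### 3.3 Proposed algorithm

**Algorithm 1.** Collect the batches, set $\mathcal H=\emptyset$, and repeat the following steps.

1. Draw $a\sim\hat\pi(\cdot\mid\mathcal H)$. If $a$ is "stop", return $\mathcal H$.
2. Perform $a$ twice, obtaining $(z,y)$ and $(z',y')$.
3. With probability $\frac12\{1+W(\mathcal H,a,z)-W(\mathcal H,a,z')\}$, append $(a,z,y)$ to $\mathcal H$. Otherwise append $(a,z',y')$.

Calibration costs at most $kmB$ and the loop costs at most $2B$. Step 3 does not look at the new outputs, so the posterior given the retained history is the usual one. The duplicate evaluation gains exactly the variance of $W$ in expectation, and this gain pays for the sampling error of the batch.

## 4 Extensions

### 4.1 Prior knowledge of the input distributions

Knowledge about $Q$ enters only through $\pi_0$. For a policy $\pi$ with budget $B$, define
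$$\mathrm{KL}_Q(\pi\|\pi_0)=\mathbb E_{Q,\pi}\sum_t\log\frac{\pi(a_t\mid\mathcal H_{t-1})}{\pi_0(a_t\mid\mathcal H_{t-1})},$$
where the sum includes the decision to stop. We use two reference policies.

- If $\pi_0$ is uniform on the available choices, then $\mathrm{KL}_Q(\pi\|\pi_0)\le T\log(k|\Omega|+1)$ for every $\pi$. Indeed, at most $T$ decisions involve a choice.
- If $\mathcal Q$ is finite, let $\pi_0$ draw $Q'$ uniformly from $\mathcal Q$ and follow $\pi_{Q'}$. Along any trajectory of $\pi_Q$ with $Q\in\mathcal Q$, the product of the action probabilities of $\pi_0$ is at least $1/|\mathcal Q|$. Hence $\mathrm{KL}_Q(\pi_Q\|\pi_0)\le\log|\mathcal Q|$.

An equal mixture of the two satisfies both bounds up to an additive $\log2$. The first bound then survives misspecification of $\mathcal Q$.

### 4.2 Bounded signal-to-noise ratio

For a GP prior with $\mathsf k(x,x)>0$ on $\Omega$, define
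$$g_t(s)=\frac1{|\Omega|}\sum_{x\in\Omega}\frac{\mathsf k_{t-1}(x,s)^2}{\mathsf k(x,x)\,\{\sigma^2_{t-1}(s)+\sigma^2\}}\in[0,1].$$
This is the average relative variance reduction from evaluating at $s$ in step $t$. Once $Z_t$ is observed, it can be computed for every aim that might have been used.

**Algorithm 2.** Fix an integer $m\ge1$ and let $\Lambda=\sum_i1/c_i$. For $t=1,\dots,\lceil mB\Lambda\rceil$, do the following.

1. Draw $i_t=i$ with probability $1/(c_i\Lambda)$. Stop if its cost would take the total above $4kmB$.
2. Draw $x_t=x$ with probability proportional to $\exp\sum_{u<t:\,i_u=i_t}g_u(\Psi_{i_t}(x,Z_u))$, and perform $(x_t,i_t)$.

The running time is polynomial in $|\Omega|$ and the number of steps.

## 5 Theoretical results

We begin with the guarantee for Algorithm 1.

**Theorem 1.** Let the prior, the payoff $G\in[0,1]$ and the reference policy $\pi_0$ be arbitrary, and let $m\ge4$. Algorithm 1 costs at most $(km+2)B$. For every $Q$ and every policy $\pi$ with budget $B$, its returned history $\widehat{\mathcal H}$ satisfies
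$$\mathbb E_Q\,G(\widehat{\mathcal H})\ \ge\ \mathbb E_{Q,\pi}\,G-\frac{\mathrm{KL}_Q(\pi\|\pi_0)}{m}.$$

The proof is in Appendix A. By Section 4.1, Algorithm 1 attains risk at most $R_Q^*(B)+\eta$ for all $Q\in\mathcal Q$ when
$$m=\max\Big\{4,\ \big\lceil\eta^{-1}\min\{\log|\mathcal Q|,\ T\log(k|\Omega|+1)\}\big\rceil\Big\}.\tag{2}$$

This also covers parametric classes. Suppose every member of $\mathcal Q$ is within total variation $\eta/T$, in each coordinate, of a member of a set of size $e^p$. Such a change of $Q$ alters the risk of a policy with budget $B$ by at most $\eta$. Building $\pi_0$ from that set therefore gives excess risk at most $3\eta$ with $m=\max\{4,\lceil p/\eta\rceil\}$.

Next we show that (2) is nearly optimal in all of $k$, $T$, $|\Omega|$ and $|\mathcal Q|$.

**Theorem 2.** There are absolute constants $c_0,C_0>0$ with the following property. Given the costs, $B$, $n$ and $p\in(0,\infty]$, put
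$$K=\min\{p,\,T\log n\},\qquad L=\log(2+kK),$$
and assume
$$\min\{p,\ \log n,\ B/c_k\}\ge C_0L.\tag{3}$$
For every $0<\sigma\le(2+kK)^{-C_0}$, there are GP problems of the following two kinds with $|\Omega|\le n$ and $\log|\mathcal Q|\le p$.

(a) The domain is $\mathbb R$, the errors are additive, and the kernel is smooth with $\mathsf k(s,s)\le3$. Every $Q\in\mathcal Q$ has $R_Q^*(B)\le0.01$. Every policy with budget at most $c_0kKB/L^3$ has risk at least $0.49$ for some $Q\in\mathcal Q$.

(b) The domain is $\mathbb R^d$ with $d\le n$, the kernel is $\exp(-\|s-s'\|^2/2)$, and the maps $\Psi_i$ are non-additive. The same conclusion holds with $0.18$ and $0.22$ in place of $0.01$ and $0.49$.

The proof is in Appendix B. The instances can also be chosen so that every aim is hit exactly with positive probability. They then meet the reachability condition (A2) of Inatsu et al. (2020).

Together, the two theorems give the main result.

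**Theorem 3.** Under (3), for every $0<\eta<0.48$,
$$c_0\,\frac{kK}{L^3}\ \le\ \mathsf P_\eta(n,p)\ \le\ \frac{8\,kK}{\eta}.$$

*Proof.* The lower bound is Theorem 2(a). We may take $C_0$ large enough that (3) implies $K\ge1$ and $n\ge k+1$. Then $\log(kn+1)\le2\log n$, so (2) gives $m\le2K/\eta+4$ and $km+2\le8kK/\eta$. ∎

For example, take one option of unit cost, no restriction on its error distribution, and $n=T^C$ for a large constant $C$. At fixed accuracy, the worst-case number of evaluations needed to replace $T$ informed ones lies between $\Omega(T^2/\log^2T)$ and $O(T^2\log T)$.

Finally, the small noise in Theorem 2 cannot be avoided.

**Theorem 4.** Let $f\sim\mathcal{GP}(0,\mathsf k)$, with $\mathsf k(x,x)>0$ on $\Omega$ and $\mathsf k(s,s)\le\kappa\sigma^2$ on $D$. Algorithm 2 costs at most $4kmB$. For every $Q$, its risk is at most
$$R_Q^*(B)+3\left\{\frac{(1+\kappa)(\log|\Omega|+2)}{m}\right\}^{1/3}.$$

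The proof is in Appendix C. The price of such a problem is thus $O\big(k(1+\kappa)(\log|\Omega|+2)/\eta^3\big)$.

Some power of $\kappa$ is necessary here. Apply Theorem 2(a) with $k=1$, $T\ge p$, $\log n$ of order $\log p$, and $\sigma=(2+p)^{-C_0}$. The resulting price is of order at least $p/\log^3p$, while $\kappa=p^{O(1)}$.

## 6 Conclusion

For observed errors whose distributions are shared across aims, we determined the worst-case price of unknown input distributions up to logarithmic factors, at fixed accuracy. The price can be large only if the error class, the number of evaluations and the signal-to-noise ratio are all large, apart from factors of $k$ and $\log|\Omega|$.

Algorithm 1, like the benchmark, is not computationally efficient, and the hard instances are specially constructed. We have not determined the exact exponent of $\kappa$, the optimal dependence on $\eta$, or the price for the Gaussian kernel with additive errors at small noise.

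## Appendix

## A Proof of Theorem 1

Fix $Q$. The cost bound was shown in Section 3.3. Backward induction gives the following fact:

> (D) $V(\mathcal H)$ depends only on the batches $\mathcal B_{ij}$ with $j>n_i(\mathcal H)$.

In particular, the function $W(\mathcal H,a,\cdot)$ is independent of $\mathcal B(\mathcal H,a)$.

**Step 1: the planned value is optimistic.** By Jensen's inequality,
$$V(\mathcal H)\ge\sum_a\pi(a\mid\mathcal H)\Big\{q(\mathcal H,a)-\frac1m\log\frac{\pi(a\mid\mathcal H)}{\pi_0(a\mid\mathcal H)}\Big\}.$$
Let $\mathbb E_{\mathcal B}$ denote expectation over the batches. For $a=(x,i)$, fact (D) gives
$$\mathbb E_{\mathcal B}\,q(\mathcal H,a)=\mathbb E_{z\sim Q_i}\mathbb E_y\,\mathbb E_{\mathcal B}V\big(\mathcal H\oplus(a,z,y)\big).$$
Iterating along a trajectory of $\pi$ yields
$$\mathbb E_{\mathcal B}V(\emptyset)\ge\mathbb E_{Q,\pi}G-\mathrm{KL}_Q(\pi\|\pi_0)/m.\tag{A.1}$$
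It remains to show that Algorithm 1 achieves at least $\mathbb E_{\mathcal B}V(\emptyset)$.

**Step 2: the retained error.** Let $\mathcal H_0,\dots,\mathcal H_\tau$ be the successive retained histories. Let $a_t=(x_t,i_t)$ for $t\le\tau$, and let $a_{\tau+1}$ be "stop". For $t\le\tau$, put $W_t=W(\mathcal H_{t-1},a_t,\cdot)$ and
$$\overline W_t=\int W_t\,dQ_{i_t},\qquad v_t=\int(W_t-\overline W_t)^2\,dQ_{i_t},\qquad\delta_t=q(\mathcal H_{t-1},a_t)-\overline W_t .$$
Condition on the batches, $\mathcal H_{t-1}$ and $a_t$. Adding the contributions of the two draws shows that the retained error $z_t$ has density $1+W_t-\overline W_t$ with respect to $Q_{i_t}$. The retained output has the usual predictive distribution. Therefore, conditionally,
$$\mathbb E\,V(\mathcal H_t)=\overline W_t+v_t,\qquad\mathbb E\log\{1+W_t(z_t)-\overline W_t\}\le v_t,\tag{A.2}$$
where the inequality uses $\log(1+u)\le u$.

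Let $P$ be the joint law of the batches and the retained trajectory. Let $P_0$ be the law under which the batches are independent of a trajectory generated by $\pi_0$ under $Q$. The density $dP/dP_0$ is the product of the action ratios $\hat\pi/\pi_0$ and the factors $1+W_t(z_t)-\overline W_t$. Hence
$$\mathrm{KL}(P\|P_0)\le I+\mathbb E_P\sum_{t\le\tau}v_t,\qquad I:=\mathbb E_P\sum_{t\le\tau+1}\log\frac{\hat\pi(a_t\mid\mathcal H_{t-1})}{\pi_0(a_t\mid\mathcal H_{t-1})}.\tag{A.3}$$

**Step 3: the accumulated sampling error.** Work under $P_0$ and fix the trajectory. Write $\mathcal B_t=\mathcal B(\mathcal H_{t-1},a_t)$. These batches are distinct, and by (D) the function $W_t$ depends on none of $\mathcal B_1,\dots,\mathcal B_t$.

Given all batches other than $\mathcal B_t$, the quantity $m\delta_t$ is a sum of $m$ independent centered variables in $[-1,1]$, each with variance $v_t$. Since $e^u\le1+u+\frac34u^2$ for $|u|\le1$,
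$$\mathbb E_{\mathcal B_t}\exp\{m(\delta_t-\tfrac34v_t)\}\le1 .$$
The factors with index greater than $t$ do not depend on $\mathcal B_t$. We can therefore integrate out $\mathcal B_1,\mathcal B_2,\dots$ in this order, which gives
$$\mathbb E_{P_0}\exp\Big\{m\sum_{t\le\tau}(\delta_t-\tfrac34v_t)\Big\}\le1 .$$
Jensen's inequality gives $\mathbb E_PX\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^X$ for bounded $X$. With (A.3) and $m\ge4$, we obtain
$$\mathbb E_P\sum_t\delta_t\le\frac Im+\Big(\frac34+\frac1m\Big)\mathbb E_P\sum_tv_t\le\frac Im+\mathbb E_P\sum_tv_t.\tag{A.4}$$

**Step 4: telescoping.** By (1),
$$V(\mathcal H_{t-1})=q(\mathcal H_{t-1},a_t)-\frac1m\log\frac{\hat\pi(a_t\mid\mathcal H_{t-1})}{\pi_0(a_t\mid\mathcal H_{t-1})}.$$
The first term on the right equals $\overline W_t+\delta_t$ for $t\le\tau$, and equals $G(\mathcal H_\tau)$ for $t=\tau+1$. Summing over $t$ and using (A.2) and (A.4),
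$$\mathbb E_PG(\mathcal H_\tau)-\mathbb E_{\mathcal B}V(\emptyset)=\frac Im+\mathbb E_P\sum_{t\le\tau}(v_t-\delta_t)\ge0 .$$
Together with (A.1), this proves the theorem. ∎

## B Proof of Theorem 2

The construction has $J$ levels. At each level a policy commits to a polynomial, receives a random test point, and must then open a polynomial through that point. Opening the committed polynomial passes the level with a single path. Otherwise at least two paths must continue to the next level.

### B.1 Parameters and error distributions

Put
$$A=10^4,\qquad J=\lceil\log_2(kK^2+1)\rceil,\qquad N=2^J-1,\qquad M=2^{2J+20},$$
and let $\mathbb F$ be the field with $M$ elements. Both $J$ and $\log M$ are $O(L)$. If $C_0$ is large, (3) implies that $q_i:=AJc_i/B\le1$ for all $i$, and that
$$\ell_0=\Big\lfloor\frac{B}{AJc_1}\Big\rfloor,\qquad b_0=\Big\lfloor\frac{\log n}{9\log M}\Big\rfloor,\qquad r_0=\Big\lfloor\frac K{2\log M}\Big\rfloor$$
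are all positive. Set $\ell=\min\{\ell_0,r_0\}$, $b=\min\{b_0,\lfloor r_0/\ell\rfloor\}$ and $r=\ell b$. Then $\min\{\ell_0b_0,r_0/2\}\le r\le r_0$. For an absolute constant $c>0$, it follows that
$$cK/J^2\le r\le K,\qquad M^{b+8}\le n,\qquad \log(kM^r)\le p,\qquad\ell q_1\le1.\tag{B.1}$$

For a *symbol* $\zeta\in\mathbb F^b$, let $p_\zeta(\alpha)=\sum_{u=0}^{b-1}\zeta_u\alpha^u$. For a *word* $w=(w_0,\dots,w_{\ell-1})$ of symbols, let
$$P_w(\alpha)=\sum_{t=0}^{\ell-1}\alpha^{bt}p_{w_t}(\alpha).$$
Words correspond bijectively to polynomials of degree less than $r$.

Errors take values in $\mathbb F^2\cup\{\bot\}$. Let $\psi_i=\min\{1,\ell q_i\}\ge q_i$. Under the *null law* $Q^0$, option $i$ returns a uniform element of $\mathbb F^2$ with probability $\psi_i$, and returns $\bot$ otherwise.

For an option $i$ and a word $\theta$, the law $Q^{i,\theta}$ differs from $Q^0$ only in option $i$. This option returns:

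- a *special* error $(\alpha,P_\theta(\alpha))$, with $\alpha$ uniform, with probability $q_i$;
- a uniform element of $\mathbb F^2$ with probability $\psi_i-q_i$;
- $\bot$ with the remaining probability.

Let $\mathcal Q=\{Q^{i,\theta}\}_{i,\theta}$. By (B.1), $\log|\mathcal Q|\le p$.

### B.2 A system of vectors

A *node* is a tuple $\nu=(j,\gamma,t,\chi,\xi,\lambda)$ with $0\le j<J$, $0\le t\le2\ell$, $\gamma,\chi,\lambda\in\mathbb F^2$ and $\xi\in\mathbb F$. We call $\lambda$ its *label*. The nodes with given $(j,\gamma)$ form a *gadget* of level $j$, whose *entry* is $E(j,\gamma)=(j,\gamma,0,0,0,\gamma)$. We add *terminal* nodes $E(J,\gamma)$, each forming a gadget of level $J$ by itself. The *root* is $E(0,0)$.

Let $\rho=1/(100\cdot4^J)$. Take an orthonormal basis of $\mathbb R^d$ consisting of:

- a vector $\mathbf u$;
- a vector $\mathbf e_\nu$ for each node that is neither the root nor terminal;
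- vectors $\mathbf d_{j,\gamma,t,\zeta}$ for $j<J$, $\gamma\in\mathbb F^2$, $t<\ell$ and $\zeta\in\mathbb F^b$.

Set $\mathbf e_{\rm root}=\rho\mathbf u$, and set $\mathbf e_\nu=0$ for terminal nodes.

An *aim* is a pair $(\nu,\zeta)$ of a nonterminal node and a symbol. Since $J(2\ell+1)\le M$, the number of aims and the dimension $d$ are at most $M^{b+8}\le n$.

An aim together with an error $z$ is a *move* from $\nu$. A move with $z=\bot$ is *void*. For $z\ne\bot$, we define its *head* and *payload* as follows.

- **Commit** ($t<\ell$). The head is $(j,\gamma,t+1,\chi,\xi,z)$ and the payload is $\mathbf d_{j,\gamma,t,\zeta}$.
- **Test** ($t=\ell$). The head is $(j,\gamma,\ell+1,z,0,z)$ and the payload is $0$.
- **Open** ($t=\ell+1+t'$ with $0\le t'<\ell$). Write $\chi=(\alpha,\beta)$ and $\xi'=\xi+\alpha^{bt'}p_\zeta(\alpha)$. The payload is $-\mathbf d_{j,\gamma,t',\zeta}$. If $t'<\ell-1$, the head is $(j,\gamma,t+1,\chi,\xi',z)$. If $t'=\ell-1$, the head is $E(j+1,z)$ when $\xi'=\beta$, and the move is void otherwise.

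The vector of a void move is $0$. The vector of any other move is
$$\mathbf v(\nu,\zeta,z)=\mathbf e_\nu-\mathbf e_{\rm head}+\text{payload}.$$
Thus $\|\mathbf v\|^2\le3$.

A path from an entry to an entry of the next level commits a word $w$, makes a test with some error $(\alpha,\beta)$, and opens a word $w'$ with $P_{w'}(\alpha)=\beta$. If $w'=w$, its payloads cancel.

**Lemma B.1.** Consider a sequence of at most $N$ moves with errors in $\mathbb F^2$. Suppose the following two conditions hold.

(F) The error of each move differs from all earlier errors, and from the labels of the starting nodes of this and all earlier moves.

(U) Whenever a test with error $(\alpha,\beta)$ starts at the end of a path of earlier moves that commits a word $w$ from an entry, $P_w(\alpha)\ne\beta$.

Then some $\boldsymbol\omega\in\mathbb R^d$ is orthogonal to the vectors of all these moves and satisfies $\langle\boldsymbol\omega,\mathbf u\rangle=1$ and $\|\boldsymbol\omega\|^2\le1.0001$.

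*Proof.* View the nonvoid moves as directed edges. The label of a head is the error of its move. By (F), each node therefore has at most one incoming edge, and this edge was created before all its outgoing edges. The root has no incoming edge.

Call a gadget a *child* of another if its entry is the head of an edge starting in the other. The gadgets then form a forest. The *size* of a gadget is the number of gadgets in its subtree, so the root gadget has size at most $N+1=2^J$. In each gadget that has children, call one child of largest size *heavy*. Every other child has less than half the size of its parent.

We assign real values to the nodes and to the vectors $\mathbf d$, so that every edge satisfies
$$\mathrm{val}(\text{head})=\mathrm{val}(\nu)+\mathrm{val}(\text{payload}),\tag{B.2}$$
where $\mathrm{val}(-\mathbf d)=-\mathrm{val}(\mathbf d)$ and $\mathrm{val}(0)=0$. The root gets value $1$. Every other node without an incoming edge gets value $0$. Once the values of the $\mathbf d$'s are chosen, (B.2) determines all other node values. We choose them level by level.

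Consider a gadget $(j,\gamma)$ whose entry has value $a$. If it has a heavy child, trace the incoming edges backward from that child's entry, within the gadget.

- Suppose the trace reaches $E(j,\gamma)$. The path commits some $w$, has test error $(\alpha,\beta)$, and opens some $w'$. By (U), $P_w(\alpha)\ne\beta=P_{w'}(\alpha)$, so $w_t\ne w'_t$ for some $t$. Give $\mathbf d_{j,\gamma,t,w_t}$ the value $-a$, and give all other $\mathbf d$'s of this gadget the value $0$. The heavy child's entry then has value $a-a=0$.
- Otherwise, or if there is no child, give all $\mathbf d$'s of this gadget the value $0$. A heavy child's entry is then reached from a node of value $0$, and again has value $0$.

A path within the gadget starts at value $a$ or $0$. It meets the nonzero payload at most once with each sign. Hence all values in the gadget, and at its children's entries, are at most $2|a|$ in absolute value.

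It follows that an entry has nonzero value only if its gadget descends from the root gadget through non-heavy children alone. At level $J$, such a gadget would have size less than $2^J/2^J=1$, which is impossible. So all terminal nodes have value $0$.

Now define
$$\boldsymbol\omega=\mathbf u+\rho\sum_\nu\mathrm{val}(\nu)\,\mathbf e_\nu+\rho\sum_{\mathbf d}\mathrm{val}(\mathbf d)\,\mathbf d,$$
where the first sum omits the root and the terminal nodes. Then $\langle\boldsymbol\omega,\mathbf e_\nu\rangle=\rho\,\mathrm{val}(\nu)$ for every node, so (B.2) gives the required orthogonality. The two sums have at most $2N$ nonzero terms, with values at most $2^J$ in absolute value. Hence $\|\boldsymbol\omega\|^2\le1+2N4^J\rho^2\le1.0001$. ∎

### B.3 The two Gaussian process problems

Let $h=0$. Let $\epsilon_0\le10^{-3}$ be a small absolute constant, fixed in Section B.4, and put
$$n_*=J(2\ell+1),\qquad\vartheta=\frac{\epsilon_0\rho}{6n_*}.$$
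Since $1/\vartheta$ is polynomial in $kK$, the assumption on $\sigma$ gives $\sigma\le\vartheta^2$ when $C_0$ is large. Number the aims $a=1,2,\dots$. In both problems, $\Omega$ has one point $x_a$ for each aim, and all options use the same map $\Psi$.

**Problem (a).** Identify the errors with the integers $1,\dots,M^2+1$. Put $x_a=a(M^2+2)$ and $\Psi(x,z)=x+z$. Define
$$\phi(x_a)=\mathbf u,\qquad\phi(x_a+z)=\mathbf v(a,z).$$
Extend $\phi$ to $\mathbb R$ by smooth bump functions of height $1$ with disjoint supports. Let $f(s)=\langle\mathbf g,\phi(s)\rangle$, where $\mathbf g\sim\mathcal N(0,I_d)$.

**Problem (b).** Use the Gaussian kernel on $\mathbb R^d$. Choose distinct points $x_a$ within distance $\epsilon_0$ of $\mathbf u$, and put $\Psi(x_a,z)=\vartheta\,\mathbf v(a,z)$.

In both problems, $f(x)\sim\mathcal N(0,1)$ for $x\in\Omega$. Suppose the vectors of all moves are orthogonal to a vector $\boldsymbol\omega$ as in Lemma B.1. We claim that the posterior variance at every $x\in\Omega$ is then at least
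$$\varsigma=0.9999\ \text{ in (a)},\qquad\varsigma=0.63\ \text{ in (b)}.\tag{B.3}$$
The posterior variance depends only on the realized inputs, so we may treat them and $\boldsymbol\omega$ as fixed.

In (a), $\langle\mathbf g,\boldsymbol\omega\rangle$ is independent of the observations. The variance is therefore at least $1/\|\boldsymbol\omega\|^2\ge0.9999$.

In (b), all inputs lie in the hyperplane $\boldsymbol\omega^\perp$. Let $x'$ be the projection of $x$ onto it, and let $\Delta_x=\|x-x'\|\ge0.9989$. The variable $f(x)-e^{-\Delta_x^2/2}f(x')$ is uncorrelated with $f$ on the hyperplane. Its variance is $1-e^{-\Delta_x^2}\ge0.63$, which proves the claim.

### B.4 A policy that knows the distribution

Under $Q^{i,\theta}$, start at the root and do the following at each level.

1. Commit $\theta$ using option $1$, repeating each aim until its error is not $\bot$.
2. Repeat the test using option $i$ until its error $(\alpha,\beta)$ satisfies $P_\theta(\alpha)=\beta$.
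3. Open $\theta$ using option $1$, again repeating after each $\bot$.

Also make one evaluation at an aim that is always void, namely a last opening step with $\xi'\ne\beta$. Call its output $y_0$. The expected total cost is at most
$$J\Big(\frac{2\ell c_1}{\psi_1}+\frac{c_i}{q_i}\Big)+c_1\le\frac{4B}A .$$
By Markov's inequality, the procedure fails to finish within budget $B$ with probability at most $4/A$.

The procedure depends only on the errors. It produces a path of $n_*$ moves whose vectors sum to $\mathbf e_{\rm root}=\rho\mathbf u$. Let $y_1,\dots,y_{n_*}$ be their outputs.

In (a), $\rho^{-1}\sum_{t\ge1}y_t$ equals $f(x)$ plus independent Gaussian noise of standard deviation at most $\epsilon_0$. Its sign is wrong with probability at most $\epsilon_0/\pi$. Thus $R^*_Q(B)\le0.01$.

In (b), the second directional derivatives of $f$ along unit vectors have variance $3$. Taylor's formula gives $\|f(s)-f(0)-\langle\nabla f(0),s\rangle\|_{L^2}\le\|s\|^2$. Hence $Y=y_0+(\vartheta\rho)^{-1}\sum_{t\ge1}(y_t-y_0)$ satisfies
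$$\|Y-f(0)-\partial_{\mathbf u}f(0)\|_{L^2}\le\sigma+\frac{n_*(3\vartheta^2+2\sigma)}{\vartheta\rho}\le\epsilon_0 .$$
Also $\|f(x)-f(\mathbf u)\|_{L^2}\le\epsilon_0$ for $x\in\Omega$. The correlation between $f(\mathbf u)$ and $f(0)+\partial_{\mathbf u}f(0)$ is $\sqrt{2/e}$. Their signs therefore differ with probability $\pi^{-1}\arccos\sqrt{2/e}<0.172$. By continuity, for a small enough absolute $\epsilon_0$, the sign of $Y$ misclassifies each $x$ with probability at most $0.175$. Thus $R^*_Q(B)\le0.18$.

### B.5 Policies that do not know the distribution

Fix any policy with budget at most
$$B'=\frac{krB}{A^3J}.$$
By (B.1), $B'\ge c_0kKB/L^3$ for an absolute constant $c_0>0$.

**Risk under the null law.** An evaluation with option $i$ has an error other than $\bot$ with probability at most $\ell AJc_i/B$. The expected number of such evaluations is at most $\ell kr/A^2\le N/A^2$. So there are more than $N$ of them with probability at most $A^{-2}$.

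Discard the moves with error $\bot$, whose vectors are zero. Given the past and its aim, each remaining move has a uniform error in $\mathbb F^2$. As long as (F) has held, at most one committed word leads to any given test. The first violation of (F) or (U) therefore occurs at the $u$th remaining move with probability at most $2u/M^2+1/M$.

Summing over $u\le N$, Lemma B.1 and (B.3) apply outside an event of probability at most $10^{-5}$. The final posterior mean $\mu(x)$ and variance $\sigma^2_{\rm end}(x)$ thus satisfy
$$\mathbb E\,\mu(x)^2=1-\mathbb E\,\sigma^2_{\rm end}(x)\le1-\varsigma+10^{-5}.$$
The posterior misclassification probability is $\Phi(-|\mu(x)|/\sigma_{\rm end}(x))$, where $\Phi$ is the standard normal distribution function. The map $u\mapsto\Phi(-u)$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality,
$$R_{Q^0}\ge\Phi\Big(-\sqrt{(1-\varsigma+10^{-5})/\varsigma}\Big)-10^{-5}.$$
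This is at least $0.495$ in (a) and at least $0.221$ in (b).

**Transfer to $\mathcal Q$.** Under $Q^0$, some option $i$ receives expected spending at most $B'/k$. With probability at least $1-1/A$, it is used at most $\bar n=\lfloor AB'/(kc_i)\rfloor$ times.

Draw $\theta$ uniformly, and consider the first $\bar n$ errors of option $i$ under $Q^{i,\theta}$. The expected number of special errors among them is $\bar nq_i\le r/A$. Outside an event of probability at most $1/A+r^2/M$, there are at most $r$ special errors and their first coordinates are distinct.

The values of a uniform polynomial of degree less than $r$ at up to $r$ distinct points are independent and uniform. Hence these $\bar n$ errors are within total variation $1/A+r^2/M$ of their law under $Q^0$.

Couple the two experiments using the same $f$, output noises, policy randomness and errors of the other options. The two runs coincide except with probability at most $2/A+r^2/M<3\cdot10^{-4}$. The average of $R_{Q^{i,\theta}}$ over $\theta$ therefore exceeds $0.49$ in (a) and $0.22$ in (b). Some $\theta$ attains at least the average, which proves the theorem. ∎

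To obtain reachability, add to every law one more error value, under which the aim is hit exactly. The number of evaluations is bounded. If this value has small enough probability, all risks change by less than the slack in the bounds above.

## C Proof of Theorem 4

Let $\bar N=\lceil mB\Lambda\rceil$. First consider Algorithm 2 without the early stop. Its total cost is a sum of independent variables in $[0,B]$, with mean $\bar Nk/\Lambda\le2kmB$. By Chebyshev's inequality, it exceeds $4kmB$ with probability at most $1/(2m)$. The early stop thus adds at most $1/(2m)$ to the risk, and we ignore it until the end.

**Step 1: every action has a small average gain.** The realized gains telescope, so $\sum_tg_t(s_t)\le1$. Fix an option $i$. For a probability vector $w$ and numbers $g_x\in[0,1]$,
$$\log\sum_xw_xe^{g_x}\le(e-1)\sum_xw_xg_x .$$
Apply this to the total weight of option $i$ at each of its uses. Given the past and $i_t$, the aim $x_t$ is independent of $Z_t$. So for every $x\in\Omega$,
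$$\mathbb E\sum_{t:\,i_t=i}g_t(\Psi_i(x,Z_t))\le\log|\Omega|+(e-1)\,\mathbb E\sum_tg_t(s_t)\le\log|\Omega|+2 .$$
Let $\tau$ be uniform on $\{1,\dots,\bar N\}$ and independent of everything else. Put $\bar g(s)=\mathbb E\,g_\tau(s)$. The left side above equals $\frac{\bar N}{c_i\Lambda}\int\bar g(\Psi_i(x,z))\,Q_i(dz)$. Hence
$$\int\bar g(\Psi_i(x,z))\,Q_i(dz)\le\frac{c_i(\log|\Omega|+2)}{mB}\qquad\text{for all }(x,i).\tag{C.1}$$

**Step 2: the benchmark adds little.** Run $\pi_Q$ on the same $f$, with independent errors and noises, and let $s_1^*,s_2^*,\dots$ be its realized inputs. The inputs of Algorithm 2 do not depend on any output, so they are independent of this run. Since the run costs at most $B$, (C.1) gives
$$\mathbb E\sum_jg_\tau(s_j^*)=\mathbb E\sum_j\bar g(s_j^*)\le\frac{\log|\Omega|+2}m .$$

Let $\mathcal F$ be generated by $\tau$ and the first $\tau-1$ evaluations of Algorithm 2. Let $\mathcal F^+$ also include the run of $\pi_Q$. Write $\mu$ and $\mu^+$ for the corresponding posterior means.

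For a positive semidefinite matrix $\mathbf K$, we have $(\mathbf K+\sigma^2I)^{-1}\preceq\sigma^{-2}I$. Passing from $\mathcal F$ to $\mathcal F^+$ therefore reduces the variance at $x$ by at most $\sigma^{-2}\sum_j\mathsf k_{\tau-1}(x,s_j^*)^2$. The expected reduction equals $\mathbb E(\mu^+(x)-\mu(x))^2$. Using $\sigma^2_{\tau-1}(s)+\sigma^2\le(1+\kappa)\sigma^2$, we get
$$\frac1{|\Omega|}\sum_x\frac{\mathbb E(\mu^+(x)-\mu(x))^2}{\mathsf k(x,x)}\le\Delta:=\frac{(1+\kappa)(\log|\Omega|+2)}m.\tag{C.2}$$

**Step 3: from variance to risk.** Fix $x$ and $a>0$, and put $a_x=a\sqrt{\mathsf k(x,x)}$. Let $p^+=\mathbb P(f(x)>h\mid\mathcal F^+)$. Classifying by $\mu$ instead of $\mu^+$ increases the error probability by the expectation of $|2p^+-1|$ on the event that the two labels differ.

On that event, $|\mu^+(x)-h|\le|\mu^+(x)-\mu(x)|$. Moreover, when $|\mu^+(x)-h|\le a_x$,
$$|2p^+-1|=\mathbb P\big(|f(x)-\mu^+(x)|\le|\mu^+(x)-h|\ \big|\ \mathcal F^+\big)\le\mathbb P\big(|f(x)-h|\le2a_x\mid\mathcal F^+\big).$$
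The increase is therefore at most
$$\mathbb P(|\mu^+(x)-\mu(x)|>a_x)+\mathbb P(|f(x)-h|\le2a_x).$$
The second term is at most $4a/\sqrt{2\pi}\le1.6a$. By (C.2), the average increase over $\Omega$ is at most $\Delta/a^2+1.6a$. For $a=\Delta^{1/3}$, this equals $2.6\Delta^{1/3}$.

Additional data cannot increase the Bayes risk. So the risk given $\mathcal F^+$ is at most $R_Q^*(B)$, and the risk after all $\bar N$ evaluations is at most the risk given $\mathcal F$. Including the early stop, the excess risk is at most $2.6\Delta^{1/3}+1/(2m)$. Since $1/(2m)\le\Delta/4$, this is at most $3\Delta^{1/3}$ when $\Delta\le1$. For $\Delta>1$ the claim is trivial. ∎
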